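# The Alternating CQ Algorithm with Unequal Anchors: Exact Conditions on Monotone Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternating CQ algorithm for the split equality problem converges strongly when both blocks are pulled towards anchor points with the same slowly vanishing weight. We ask what remains true when the second anchor is weakened or removed. We consider a constant step and weights $s_n,t_n$ such that $s_n$ and $t_n/s_n$ are non-increasing, $s_n\to0$ and $\sum s_n=\infty$. We give necessary and sufficient conditions for strong convergence of each block on four classes of consistent problems. In particular, with a single anchor, the anchored block converges on every consistent problem with $B(Q)$ closed if and only if $s_0+\dots+s_n=O(ns_n)$. Thus weights of order $n^{-\sigma}$, $0<\sigma<1$, always work on this class, whereas the classical weights of order $1/n$ can fail even in finite dimensions.

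**Keywords:** split equality problem; alternating CQ algorithm; anchoring; strong convergence; hierarchical minimization

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2,\mathcal H_3$ be real Hilbert spaces. Consider nonempty closed convex sets $C\subseteq\mathcal H_1$, $Q\subseteq\mathcal H_2$ and bounded linear operators $A:\mathcal H_1\to\mathcal H_3$, $B:\mathcal H_2\to\mathcal H_3$. The split equality problem (SEP) asks for a point of

$$\Omega=\{(u,v)\in C\times Q:\ Au=Bv\}.\tag{1}$$

All problems in this paper are assumed consistent, that is, $\Omega\ne\emptyset$. The case $B=I$ is the split feasibility problem of Censor and Elfving [1], for which Byrne [2] introduced the CQ algorithm. Moudafi [3] proved weak convergence of the alternating CQ algorithm

$$\begin{cases}u_{n+1}=P_C(u_n-\rho_nA^*(Au_n-Bv_n)),\\ v_{n+1}=P_Q(v_n+\rho_nB^*(Au_{n+1}-Bv_n)).\end{cases}\tag{2}$$

Strongly convergent methods were obtained by Shi, Chen and Wu [4] through Tikhonov regularization, and by He, Zhu and Tan [5] through anchoring in the manner of Halpern [6]. The method of [5] inserts an anchor into each line of (2) and gives the two anchors the same weight.

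Often only $u$ is of interest, and no natural reference value for $v$ is available. This raises the question of how much of the second anchor is needed. We give the anchors separate weights $s_n$ and $t_n$, where $t_n=0$ is allowed. For a constant step and the monotone weights described in the abstract, the answer is as follows, with $\kappa=\lim t_n/s_n$.

| Class of problems | $u_n$ always converges strongly iff | $v_n$ always converges strongly iff |
|---|---|---|
| all | $\kappa>0$ | $\kappa>0$ |
| $B(Q)$ closed | (W1) | $\kappa>0$ |
| $Q$ bounded | $\kappa>0$ or (W2) | $\kappa>0$ |
| $Q$ compact | no further condition | $\kappa>0$ |

Here (W1) and (W2) are explicit conditions on the weights, stated in Section 3. When $\kappa=0$, both exclude $s_n=1/(n+1)$. For Halpern's iteration, such weights were left out by the theorem of Lions [7] and later admitted by Wittmann [8]. When the second anchor is negligible, the restriction is genuine.

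The closest earlier work concerns hierarchical minimization, since a single anchor amounts to a secondary objective that is not strongly convex in $(u,v)$. In finite dimensions, Cabot [9] and Solodov [10] showed that proximal and projected gradient iterates approach the set of hierarchical minimizers when that set is bounded. Attouch and Czarnecki [11], and Attouch, Cabot, Frankel and Peypouquet [12] for alternating algorithms, proved convergence in Hilbert spaces under qualification and summability conditions. Rates for power weights appear in [13]. Oscillating trajectories and regularization paths of convex problems are constructed in [14].

Our result for $\kappa>0$ is a small extension of the constant-step case of [5], and our proof for compact $Q$ adapts Cabot's argument. The new contributions are the criteria (W1) and (W2), together with counterexamples for every admissible weight sequence that violates a condition in the table. To our knowledge, necessary and sufficient conditions of this kind were not known.

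Section 2 collects preliminary facts. Section 3 states and proves the results, and Section 4 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and for every $w$ and every $z\in D$,

$$\langle w-P_Dw,z-P_Dw\rangle\le0,\qquad \|P_Dw-z\|^2\le\|w-z\|^2-\|w-P_Dw\|^2.\tag{3}$$

For $z=(u,v)$ put $Gz=Au-Bv$. Let

$$U=\{u\in C:\ Au\in B(Q)\}.$$

If $B(Q)$ is closed, then $U$ is closed and convex. This is the case when $Q$ is bounded, because $Q$ is then weakly compact.

**Lemma 1** ([15]). *Suppose that $e_n\ge0$ and $e_{n+1}\le(1-\delta_n)e_n+\delta_n\eta_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\eta_n\le0$. Then $e_n\to0$.*

**Lemma 2.** *Let $a_0\in\mathcal H_1$, $b_0\in\mathcal H_2$, $\kappa\ge0$ and*

$$\Psi(z)=\|u-a_0\|^2+\kappa\|v-b_0\|^2.$$

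*Suppose that $\kappa>0$ or that $B(Q)$ is closed. Then $\Psi$ attains its minimum $\Psi^*$ on $\Omega$, and all minimizers have the same first component $u^*$. If $z_n\in C\times Q$ and $Gz_n\to0$, then $\liminf\Psi(z_n)\ge\Psi^*$. If also $\limsup\Psi(z_n)\le\Psi^*$, then $u_n\to u^*$.*

**Proof.** For $\kappa>0$ the minimizer exists and is unique by strong convexity. For $\kappa=0$ the minimizers are the points of $\Omega$ with $u=P_Ua_0$.

Suppose that $\Psi(z_n)\le\Psi^*-\eta$ along a subsequence, with $\eta>0$. If $\kappa>0$, this subsequence has a weak cluster point in $\Omega$, which contradicts weak lower semicontinuity. If $\kappa=0$, we may assume $u_n\rightharpoonup\bar u\in C$. Then $Bv_n\rightharpoonup A\bar u$. Since $B(Q)$ is weakly closed, $\bar u\in U$, and we reach the same contradiction.

For the last assertion, take a minimizer $z^*$ and apply the lower bound to

$$\Psi\Big(\frac{z_n+z^*}2\Big)\le\frac{\Psi(z_n)+\Psi^*}2-\frac14\|u_n-u^*\|^2.\qquad\square$$

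## 3. Main Results

Fix anchors $a_0,b_0$, a starting point $(u_0,v_0)$, and a step $\rho>0$ with $\rho\|A\|^2<1$ and $\rho\|B\|^2<1$. We study

$$\begin{cases}u_{n+1}=P_C\big((1-\alpha_n)a_0+\alpha_n(u_n-\rho A^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big((1-\beta_n)b_0+\beta_n(v_n+\rho B^*(Au_{n+1}-Bv_n))\big),\end{cases}\tag{4}$$

where $\alpha_n=1/(1+s_n)$ and $\beta_n=1/(1+t_n)$. The choice $t_n=s_n$ is the method of [5] with a constant step, and $t_n=0$ removes the second anchor. Throughout this section we assume:

**(W0)** The sequence $s_n>0$ is non-increasing, $s_n\to0$ and $\sum s_n=\infty$. The sequence $t_n/s_n$ is non-negative and non-increasing, with limit $\kappa$.

For a finite interval of non-negative integers $J=[l,n]$, with $|J|=n-l+1$, put

$$S(J)=\sum_{k\in J}s_k,\qquad T(J)=\sum_{k\in J}t_k,\qquad R(J)=1+|J|s_n.$$

The two criteria are the following.

**(W1)** There is $M$ such that $S(J)\le M\,R(J)$ whenever $T(J)\le1$.

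**(W2)** For every $r$, the sums $S(J)$ are bounded over all $J$ with $R(J)\le r$.

Note that $\kappa>0$ implies (W1), since then $S(J)\le T(J)/\kappa$.

**Theorem 1.** *Assume (W0), and let $z_n=(u_n,v_n)$ be generated by (4).*

*(i) If $\kappa>0$, then $z_n$ converges strongly to the minimizer of $\Psi$ on $\Omega$.*

*(ii) If $\kappa=0$, then $u_n\to P_Ua_0$ in each of the following cases:*

- *(a) $Q$ is compact;*
- *(b) $Q$ is bounded and (W2) holds;*
- *(c) $B(Q)$ is closed and (W1) holds.*

**Proof.** Replacing $A,B$ by $\sqrt\rho A,\sqrt\rho B$, we may assume $\rho=1$. As in [3,5], we use the quadratic form

$$E(z)=\|u\|^2-\|Au\|^2+\|v\|^2,\qquad (1-\|A\|^2)\|z\|^2\le E(z)\le\|z\|^2.$$

We write $\langle\cdot,\cdot\rangle_E$ for its inner product and put

$$F_n(z)=\|Gz\|^2+s_n\|u-a_0\|^2+t_n\|v-b_0\|^2.$$

*Step 1: comparison with any feasible point.* Let $z=(u,v)\in C\times Q$ and $r_n=Au_{n+1}-Bv_n$. By (3),

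$$\begin{aligned}\langle u_{n+1}-u_n+A^*Gz_n+s_n(u_{n+1}-a_0),\,u-u_{n+1}\rangle&\ge0,\\ \langle v_{n+1}-v_n-B^*r_n+t_n(v_{n+1}-b_0),\,v-v_{n+1}\rangle&\ge0.\end{aligned}\tag{5}$$

Since $Gz_n=r_n-A(u_{n+1}-u_n)$, addition gives

$$\begin{aligned}&\langle z_{n+1}-z_n,z_{n+1}-z\rangle_E+\langle r_n,Gz_{n+1}-Gz\rangle\\&\quad+s_n\langle u_{n+1}-a_0,u_{n+1}-u\rangle+t_n\langle v_{n+1}-b_0,v_{n+1}-v\rangle\le0.\end{aligned}$$

We have

$$2\langle r_n,Gz_{n+1}-Gz\rangle=\|Gz_{n+1}\|^2-\|Gz\|^2+\|r_n-Gz\|^2-\|B(v_{n+1}-v_n)\|^2.$$

Expand the other three inner products into squares and use $\|B(v_{n+1}-v_n)\|^2\le E(z_{n+1}-z_n)$. This yields

$$E(z_{n+1}-z)+s_n\|u_{n+1}-u\|^2+t_n\|v_{n+1}-v\|^2+F_n(z_{n+1})\le E(z_n-z)+F_n(z).\tag{6}$$

For $n\ge1$, the choice $z=z_n$ gives

$$F_n(z_{n+1})\le F_n(z_n)\le F_{n-1}(z_n).\tag{7}$$

Summing (6) with $z\in\Omega$, we therefore obtain $nF_{n-1}(z_n)\le E(z_0-z)+\sum_{k<n}F_k(z)=o(n)$. Hence

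$$Gz_n\to0.\tag{8}$$

*Step 2: proof of (i).* Assume that $\kappa>0$ or that $B(Q)$ is closed. Let $z^*=(u^*,v^*)$ minimize $\Psi$ on $\Omega$, and put $E_n=E(z_n-z^*)$. Since $t_n\ge\kappa s_n$, (6) gives

$$E_{n+1}+s_n\|u_{n+1}-u^*\|^2+t_n\|v_{n+1}-v^*\|^2\le E_n+\eta_ns_n,\tag{9}$$

where

$$\eta_n=\max\{0,\Psi^*-\Psi(z_{n+1})\}+(t_n/s_n-\kappa)\|v^*-b_0\|^2.$$

By (8) and Lemma 2, $\eta_n\to0$. Summing (9) and using $\sum s_n=\infty$, we find

$$\liminf\|u_n-u^*\|=0.\tag{10}$$

If $\kappa>0$, then $(1+\min\{1,\kappa\}s_n)E_{n+1}\le E_n+\eta_ns_n$, and Lemma 1 proves (i). From now on, $\kappa=0$.

*Step 3: proof of (a).* The set $Z^*$ of minimizers is compact. Put $D_n=\min_{z^*\in Z^*}E(z_n-z^*)$. Since $\eta_n\to0$ uniformly over $Z^*$, (9) gives

$$D_{n+1}\le D_n-s_n\big(\|u_{n+1}-u^*\|^2-o(1)\big).$$

If $u_n\to u^*$ along a subsequence, then (8) and compactness of $Q$ give $D_n\to0$ along it. Thus for each $\delta>0$ there is $\theta>0$ such that, for large $n$, $D_{n+1}>\delta$ implies $\|u_{n+1}-u^*\|^2\ge2\theta$. Consequently $D_{n+1}\le\max\{\delta,D_n-\theta s_n\}$ for large $n$. Since $\sum s_n=\infty$, we have $D_n\le\delta$ eventually.

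*Step 4: a bound for the last iterate.* Fix $\eta\in(0,1)$. Choose $N\ge1$ such that, for all $k\ge N$,

$$\Psi(z_k)\ge\Psi^*-\eta,\qquad t_k\le s_k,\qquad t_k\|v^*-b_0\|^2\le\eta s_k.$$

For $k\ge N$ define

$$g_k=F_k(z_{k+1})-s_k(\Psi^*-\eta)\ \ge\ s_k\big(\Psi(z_{k+1})-\Psi^*+\eta\big)\ \ge\ 0.$$

By (7), for $k>N$,

$$g_k\le\|Gz_k\|^2+s_k\big(\Psi(z_k)-\Psi^*+\eta\big)+t_k\|v_k-b_0\|^2\le g_{k-1}.$$

Moreover, (6) gives

$$E_{k+1}+s_k\|u_{k+1}-u^*\|^2+t_k\|v_{k+1}-v^*\|^2+g_k\le E_k+2\eta s_k.\tag{11}$$

Summing over $J=[l,n]$ with $l\ge N$, we conclude that

$$\Psi(z_{n+1})-\Psi^*\le\frac{g_n}{s_n}\le\frac{E_l+2\eta S(J)}{|J|s_n}.\tag{12}$$

By Lemma 2, it remains to prove $\limsup\Psi(z_n)\le\Psi^*$.

*Step 5: proof of (b).* By (11), $(1+s_k)E_{k+1}\le E_k+s_k(2+(\operatorname{diam}Q)^2)$ for $k\ge N$. Hence $\bar E=\sup_kE_k<\infty$.

Fix $r>0$ and take $l=\max\{N,n-\lfloor r/s_n\rfloor\}$. Then $R(J)\le1+r+s_0$, so (W2) gives $S(J)\le M_r$, with $M_r$ independent of $n$ and $\eta$. Since $\sum s_k=\infty$, this forces $l>N$ for large $n$, and then $|J|s_n\ge r$. By (12),

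$$\limsup\Psi(z_n)-\Psi^*\le(\bar E+2\eta M_r)/r.$$

Let $\eta\to0$ and then $r\to\infty$.

*Step 6: proof of (c).* For large $n$, let $l\ge N$ be the least index with $T([l,n])\le1$, and let $J=[l,n]$. If $l>N$, then

$$1<T([l-1,n])\le\frac{t_{l-1}}{s_{l-1}}\,(S(J)+s_0).\tag{13}$$

In that case $t_k>0$ and $s_k/t_k\le S(J)+s_0$ for all $k<l$. For $N\le k<l$, (11) gives $(1+t_k)E_{k+1}\le E_k+2\eta s_k$, so $E_{k+1}\le\max\{E_k,2\eta s_k/t_k\}$. Therefore

$$E_l\le E_N+2\eta(S(J)+s_0).$$

This also holds trivially when $l=N$.

Next, $S(J)\to\infty$ as $n\to\infty$. Along subsequences on which $l$ is bounded, this follows from $\sum s_k=\infty$. Along those on which $l\to\infty$, it follows from (13) and $\kappa=0$.

By (W1), $|J|s_n\ge S(J)/M-1$. Hence (12) gives $\limsup\Psi(z_n)-\Psi^*\le4M\eta$. Let $\eta\to0$. $\square$

**Remark 1.** If $B$ is bounded below, as in the split feasibility problem, then $B(Q)$ is closed and $Z^*$ is a single point. Also, $Bv_n\to Au^*$ implies $v_n\to v^*$. Step 3 then proves strong convergence of the pair under (W0) alone.

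We now show that the conditions on the weights in Theorem 1 cannot be weakened.

**Theorem 2.** *Assume (W0) with $\kappa=0$, and let $0<c<1$. For each statement below, there is a consistent problem with $\dim\mathcal H_1\le2$, $C$ compact and $\rho\|A\|^2=\rho\|B\|^2=c^2$, together with anchors and a starting point, for which the statement holds.*

*(i) $\mathcal H_2=\mathbb R^3$, $Q$ is compact, and $v_n$ diverges.*

*(ii) $\mathcal H_2=\mathbb R^3$ and $u_n$ diverges.*

*(iii) If (W2) fails: $\mathcal H_2=\ell^2$, $Q$ is bounded, and $u_n$ diverges.*

*(iv) If (W1) fails: $\mathcal H_2=\mathbb R^5$, $B(Q)$ is compact, and $u_n$ diverges.*

The divergent block is finite-dimensional in each case, so it does not converge weakly either.

All four examples are *model problems* of the following form. Let $Y$ be a Hilbert space, and take $\mathcal H_1=\mathbb R^2$, $\mathcal H_2=\mathbb R^3\times Y$, $\mathcal H_3=\mathbb R^3$. Write $u=(u^1,u^2)$ and $v=(x,y,h,\xi)$, and set

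$$Au=c(u^1,u^2,0),\quad Bv=c(x,y,h),\quad C=[0,1]^2,\quad \rho=1,\quad a_0=(1,0),\quad b_0=0,\quad z_0=0.$$

The set $Q$ always satisfies $0\in Q\subseteq[0,1]^3\times Y$, so $0\in\Omega$. The point projected onto $C$ in (4) is a convex combination of $a_0$, $u_k$ and $(x_k,y_k)$, so it already lies in $C$. Thus

$$u_{k+1}-u_k+c^2\big(u_k-(x_k,y_k)\big)+s_k(u_{k+1}-a_0)=0.\tag{14}$$

The idea is that the first anchor draws $v_k$ towards a vertex $p$ of $Q$ with a very small residual (Lemma 3). Once the weight has dropped, that residual pushes the coordinate $y$ away from its optimal value (Lemma 4). Lemma 5 allows us to repeat this infinitely often.

**Lemma 3.** *Let $p=(\varepsilon,0,\omega,\zeta)$ with $0<\varepsilon\le1/2$ and $0<\omega\le1$. Consider a model problem with $Q=\operatorname{conv}(\{p\}\cup Q')$, where $Q'$ is compact and convex and $x\le Kh$ on $Q'$ for some $K\ge0$. Let $d\ge\max\{1,\operatorname{diam}Q\}$ and $\hat p=((\varepsilon,0),p)$. Then, for every $J=[l,n]$,*

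$$\frac{E(z_{n+1}-\hat p)}{d^2}\le\frac{3d^2}{\varepsilon S(J)}+\frac{(1+K^2)s_l}{c^2\varepsilon}+\frac{c^2\omega^2|J|}{d^2}+T(J).\tag{15}$$

**Proof.** Let $z=(u,v)\in C\times Q$, and write $v=\mu p+(1-\mu)v'$ with $v'\in Q'$. Then $x\le\mu\varepsilon+Kh$ and $1-\mu\ge\|v-p\|^2/d^2$. Hence

$$\|u-a_0\|^2-(1-\varepsilon)^2\ge2(1-\varepsilon)(\varepsilon-u^1)\ge\varepsilon(1-\mu)-2Kh-2|u^1-x|.$$

We also have $\|Gz\|^2\ge c^2(h^2+|u^1-x|^2)$ and $\|p\|\le d$. Completing squares, with $K'=(1+K^2)/c^2$, gives

$$F_k(z)-F_k(\hat p)\ge\frac{\varepsilon s_k}{d^2}\|v-p\|^2-K's_k^2-c^2\omega^2-t_kd^2.$$

Put $D_k=E(z_k-\hat p)$, $\lambda_k=\varepsilon s_k/d^2\le s_k$ and $b=K's_ld^2/\varepsilon$. For $k\ge l$ we have $K's_k^2\le\lambda_kb$, so (6) yields

$$(1+\lambda_k)(D_{k+1}-b)\le D_k-b+c^2\omega^2+t_kd^2.$$

Iterate over $J$, and use $D_l\le2+d^2\le3d^2$ and $\prod_{k\in J}(1+\lambda_k)\ge\varepsilon S(J)/d^2$. $\square$

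**Lemma 4.** *In Lemma 3, suppose that $Q'=\operatorname{conv}(\{q\}\cup Q'')$, where $q=(0,1,0,\zeta)$, the set $Q''$ is convex, and $\|\xi-\zeta\|\ge\gamma d$ on $Q''$ for some $\gamma\in(0,1]$. Suppose that $J=[l,n]$ satisfies $c^2\omega^2|J|=20R(J)$ and*

$$\frac{3d^2}{\varepsilon S(J)}+\frac{(1+K^2)s_l}{c^2\varepsilon}+\frac{40R(J)}{d^2}+2T(J)\le\frac{\gamma^2}4.\tag{16}$$

*Then $y_k>1/4$ for some $k>n$.*

**Proof.** Put $L=|J|$, and suppose that $y_k\le1/4$ for $n+1\le k\le n+L+1$. For these $k$, the interval $[l,k-1]$ contains $J$, has length at most $2L$, and satisfies $T([l,k-1])\le2T(J)$. Thus (15) and (16) give $\|\xi_k-\zeta\|\le\gamma d/2$.

Write $v_k=\mu p+\nu q+(1-\mu-\nu)v''$ as a convex combination with $v''\in Q''$. Then $1-\mu-\nu\le1/2$ and $\nu\le y_k\le1/4$, so $\mu\ge1/4$. Consequently

$$h_k\ge\omega/4,\qquad v_k+\tfrac14(q-p)\in Q.$$

Let $f=(-\varepsilon,1)$, so that $q-p=(f,-\omega,0)$. For $n+1\le k\le n+L$, the second inequality in (5), tested at $v_{k+1}+\frac14(q-p)$, gives

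$$\langle v_{k+1}-v_k+t_kv_{k+1},q-p\rangle-c^2\langle u_{k+1}-(x_k,y_k),f\rangle\ge c^2\omega h_k.$$

Add the inner product of (14) with $f$. With $\Lambda_k=(1-c^2)\langle u_k,f\rangle+\langle v_k,q-p\rangle$, we obtain

$$\frac{c^2\omega^2}4\le\Lambda_{k+1}-\Lambda_k+s_k\langle u_{k+1}-a_0,f\rangle+t_k\langle v_{k+1},q-p\rangle\le\Lambda_{k+1}-\Lambda_k+2s_k+t_k.$$

Since $|\Lambda_k|\le2$ and $T(J)\le1$, summation gives

$$5(1+Ls_n)\le4+2Ls_n+T(J)\le5+2Ls_n,$$

a contradiction. $\square$

**Lemma 5.** *Consider a model problem with set $Q^\circ\subseteq\mathbb R^3\times Y^\circ$, where $Y^\circ$ is a closed subspace of $Y$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^3\times Y^\circ$. For every $N$ and $\theta>0$ there is $\delta>0$ with the following property. If $Q\supseteq Q^\circ$ is closed and convex and*

$$\operatorname{dist}(\Pi v,Q^\circ)\le\delta(1+\|v\|)\quad\text{for all }v\in Q,$$

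*then the iterates $z_0,\dots,z_N$ for $Q$ and for $Q^\circ$ differ by at most $\theta$.*

**Proof.** Let $w$ be one of the $N$ points projected onto $Q^\circ$ in the run with $Q^\circ$. Then $\Pi w=w$. Since $0\in Q$, the point $v=P_Qw$ satisfies $\|v\|\le\|w\|$. Hence

$$\operatorname{dist}(w,Q^\circ)\le\|w-\Pi v\|+\delta(1+\|w\|)\le\operatorname{dist}(w,Q)+\delta(1+\|w\|).$$

By (3), $\|P_Qw-P_{Q^\circ}w\|^2\le\operatorname{dist}(w,Q^\circ)^2-\operatorname{dist}(w,Q)^2$. This tends to $0$ with $\delta$, uniformly in $Q$. The claim follows by induction on the iteration number, since projections are nonexpansive. $\square$

**Proof of Theorem 2.**

*Step 1: choice of intervals.* There is a sequence of intervals $J=[l,n]$ along which

$$l\to\infty,\qquad S(J)\to\infty,\qquad T(J)\to0.\tag{17}$$

Indeed, for fixed $m$, the shortest interval starting at $l$ with $S(J)\ge m$ has $T(J)\le(m+s_0)t_l/s_l$, which tends to $0$ as $l\to\infty$. Now let $m\to\infty$ slowly.

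If (W2) fails, we may require in addition that $R(J)\le r$ for a fixed $r$. To see this, take intervals $J'$ with $R(J')\le r$ and $S(J')\to\infty$. Let $J$ be the shortest final segment of $J'$ with $S(J)\ge m$. Then $R(J)\le r$. Also $S(J'\setminus J)\to\infty$, so $l\to\infty$, and we conclude as before.

If (W1) fails, we may instead require that $S(J)/R(J)\to\infty$. Take intervals $J'$ with $T(J')\le1$ and $S(J')/R(J')\to\infty$. Fix $\theta\in(0,1/2)$, and let $J$ be the shortest final segment of $J'$ with $S(J)\ge\theta S(J')$. Then $S(J)/R(J)\to\infty$. Eventually $S(J)\le2\theta S(J')$, so $l\to\infty$. Since $t_k/s_k$ is non-increasing, $T(J)/S(J)\le T(J')/S(J')$, and therefore $T(J)\le2\theta$. Let $\theta\to0$ slowly.

*Step 2: the common construction.* We build increasing finite sets $X_j\subset[0,1]^3\times Y$ and put

$$Q_j=\operatorname{conv}X_j+\mathbb R_+e,\qquad Q=\overline{\textstyle\bigcup_jQ_j}.$$

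Here $e\in\{0\}\times Y$ is zero or a unit vector, and $\langle v,e\rangle\ge0$ on every $X_j$. If $Y$ is finite-dimensional, let $\Pi_i$ be the identity. If $Y=\ell^2$, with standard basis $(e_j)$, let $\Pi_i$ be the projection onto $\mathbb R^3\times\operatorname{span}\{e_1,\dots,e_i\}$.

Stage $j\ge1$ starts with a tolerance $\delta_j\in(0,2^{-j}]$, and the tolerances are non-increasing. At this stage we add a point $p=(\varepsilon,0,\omega,\zeta)$ with $\omega>0$, and possibly $q=(0,1,0,\zeta)$. Each new point $v$ will satisfy

$$\operatorname{dist}(\Pi_iv,Q_0)\le2\delta_j(1+\langle v,e\rangle)\qquad(i<j).\tag{18}$$

The set $\{v:\operatorname{dist}(\Pi_jv,Q_j)\le2\delta_{j+1}(1+\langle v,e\rangle)\}$ is closed, convex and stable under addition of $\mathbb R_+e$. By (18), it therefore contains $Q$. Hence, by Lemma 5, finitely many strict inequalities for the run with $Q_j$ remain true for the run with $Q$, provided $\delta_{j+1}$ is small enough. We always choose it so.

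On $Q_{j-1}$ we have $x\le Kh$, where $K$ is the largest earlier ratio $\varepsilon/\omega$, or $K=0$ if $j=1$. Thus $K$ is known before stage $j$.

When $e\ne0$, the new points will satisfy $\langle v,e\rangle=d/2$, and the older points of $X_j$ will satisfy $\langle v,e\rangle\le d/2$. The run with $Q_j$ then stays in the half-space $\mathcal P=\{v:\langle v,e\rangle\le d/2\}$. Indeed, if $v_k\in\mathcal P$, the next point to be projected lies in $\mathcal P$. A point of $Q_j\setminus\mathcal P$ cannot be its projection, because lowering the $e$-coordinate to $d/2$ gives a closer point of $Q_j$. So the run coincides with the run for the compact set $Q_j\cap\mathcal P$, which is the convex hull of the new points and $Q_{j-1}\cap\mathcal P$. In this case we apply Lemmas 3 and 4 to $Q_j\cap\mathcal P$.

*Step 3: proof of (i).* Take $Y=\mathbb R$, $e=0$ and $X_0=\{(0,0,0,\pm1)\}$. At stage $j$ add $p=(\delta_j,0,\omega,(-1)^j)$. Apply (15) with $d=3$. Choose first $J$ far along the sequence (17), with $n\ge j$, and then $\omega\in(0,\delta_j]$ small. We obtain $\|v_{n+1}-p\|<1/2$, so $(-1)^j\xi_{n+1}>1/2$. Condition (18) holds. Thus $Q$ is compact and $v_k$ diverges.

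*Step 4: proof of (ii).* Take $Y=\mathbb R$, $e=(0,0,0,1)$ and $X_0=\{0\}$. At stage $j$ add $p=(1/2,0,\omega,d/2)$. First fix $d\ge2/\delta_j$, larger than all earlier values of $d$. Then (18) holds for every $\omega\le1$, and $\operatorname{diam}(Q_j\cap\mathcal P)\le d$. Choosing $J$ and then $\omega$ as in Step 3, we obtain $\|u_{n+1}-(1/2,0)\|<1/4$ with $n\ge j$.

For the problem with $Q_j$, the set $B(Q_j)$ is a polytope and $U=\{0\}$. By (10), some later iterate satisfies $\|u_k\|<1/8$. Both inequalities persist for $Q$, so $u_k$ diverges.

In Steps 3 and 4, the coordinates $u^2$ and $y$ vanish identically. Deleting them leaves $\mathcal H_1=\mathbb R$ and $\mathcal H_2=\mathbb R^3$.

*Step 5: proof of (iii) and (iv).* Take $X_0=\{0,(0,1,0,0)\}$. At stage $j$ add both $p$ and $q$, with $\varepsilon=\delta_j$ and

$$\omega^2=\frac{20R(J)}{c^2|J|}=\frac{20}{c^2}\Big(\frac1{|J|}+s_n\Big).$$

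This tends to $0$ along (17), so we may require $\omega\le\delta_j$ and $n\ge j$.

For (iii), use the intervals with $R(J)\le r$, and take

$$Y=\ell^2,\qquad e=0,\qquad \gamma=\tfrac12,\qquad d^2=1280\,r,\qquad \zeta=\tfrac d2e_j.$$

Here $d$ does not depend on $j$, so $Q$ is bounded.

For (iv), use the intervals with $S(J)/R(J)\to\infty$, and take

$$Y=\mathbb R^2,\qquad e=(0,0,0,(1,0)),\qquad \gamma=\delta_j/4,\qquad d^2=\Theta R(J),\qquad \zeta=(d/2,\,2\gamma d).$$

The constant $\Theta\ge320/\gamma^2$ is fixed before $J$. Since $R(J)\ge1$, we can take it so large that every earlier $\zeta$ lies in $[0,d/2]\times[0,\gamma d]$.

In both cases (18) holds, and $\|\xi-\zeta\|\ge\gamma d$ on $Q_{j-1}$. The relevant compact set has squared diameter at most $3+d^2/2\le d^2$. The third term in (16) is at most $\gamma^2/8$, and the other three tend to $0$ along the chosen intervals. So we can choose $J$ such that Lemma 4 applies. It follows that $y_k>1/4$ for infinitely many $k$ in the run with $Q$. By (8),

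$$\limsup\|u_k\|\ge1/4.$$

Let $\varepsilon_j,\omega_j$ be the parameters of stage $j$. The set

$$\{0,(0,1,0)\}\cup\{(\varepsilon_j,0,\omega_j):j\ge1\}\subset\mathbb R^3$$

is compact. Its convex hull is therefore compact, and so it equals $c^{-1}B(Q)$. Since every $\omega_j$ is positive, $U=\{0\}\times[0,1]$ and $u^*=0$. By (10), $\liminf\|u_k\|=0$. Thus $u_k$ diverges. $\square$

Theorems 1 and 2 give the classification announced in the introduction.

**Corollary 1.** *Assume (W0). Say that a block converges on a class if it converges strongly for every consistent problem in the class, every admissible constant step, and all anchors and starting points. Then $u_n$ converges:*

1. *on the class of all problems if and only if $\kappa>0$;*
2. *on the problems with $B(Q)$ closed if and only if (W1) holds;*
3. *on the problems with $Q$ bounded if and only if $\kappa>0$ or (W2) holds;*
4. *on the problems with $Q$ compact in all cases.*

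*On each of these classes, $v_n$ converges if and only if $\kappa>0$.*

**Corollary 2.** *Assume (W0) with $t_n=0$. Then $u_n$ converges on the problems with $B(Q)$ closed if and only if*

$$s_0+s_1+\dots+s_n=O(ns_n).\tag{19}$$

**Proof.** Apply (W1) to $[0,n]$. Since $S([0,n])\to\infty$, this gives (19). Conversely, the mean of $s_k$ over $[l,n]$ is at most its mean over $[0,n]$, so (19) implies (W1). $\square$

**Remark 2.** The following weights show that the criteria are different.

- For $s_n=(n+1)^{-\sigma}$ with $0<\sigma<1$, condition (19) holds. The first block needs no second anchor when $B(Q)$ is closed.
- For $s_n=\log(n+3)/(n+3)$ and $t_n=0$, condition (19) fails. However, (W2) holds, because $R(J)\le r$ forces $|J|=o(n)$. The weak second anchor $t_n=1/(n+3)$ restores (W1) although $\kappa=0$, because $T(J)\le1$ then implies $s_l\le3s_n$.
- For $s_n=1/(n+1)$, the intervals $[0,n]$ show that (W2) fails. No second anchor with $\kappa=0$ suffices, even on the problems with bounded $Q$.

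## 4. Conclusions

For a constant step and monotone weights satisfying (W0), we have determined when each block of the anchored alternating CQ algorithm converges strongly on four classes of consistent split equality problems. Convergence of the pair on any of these classes requires comparable weights. When $B(Q)$ is closed, a single anchor guarantees convergence of the anchored block exactly when its current weight is at least a fixed fraction of the mean of all weights so far. We have not treated non-monotone weights or variable steps.
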